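# The Price of Treating Identical Components Alike in Multi-stage Condition-based Maintenance

Claude

*Autonomous unpublished manuscript*

## Abstract

Condition-based maintenance (CBM) rules for multi-component systems usually prescribe the same action for identical components in the same condition. We ask what this *no-splitting* restriction costs in the multi-stage model of Zhu and Xiang, where components degrade independently and share a setup cost. With two stages it costs nothing. With three stages, any prescribed number of identical, equally worn components can be the only optimal number to replace, even under stochastically monotone degradation. Over longer horizons, the loss depends on the degradation process. Under monotone degradation it can exceed 6.9%, but the optimal cost at most doubles, whatever the numbers of components, states and stages. The upper bound comes from an online algorithm that converts any policy into a control-limit policy. Without monotonicity, the ratio of the best non-splitting cost to the optimal cost is unbounded.

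## 1. Introduction

Many engineering systems contain several copies of one component, such as the blades of a turbine or the pipes of a plant. Every maintenance visit incurs a setup cost, which rewards joint maintenance. It is therefore natural to expect that two copies found in the same condition should be either both replaced or both kept. Control limits, condition grades and priority indices all build in this expectation.

Zhu and Xiang [1] formulate CBM with a shared setup cost as a multi-stage stochastic program. They study the partition of the components into a maintenance set and a do-nothing set, and their structural results concern two stages. They show that if every component would be maintained on its own, then all are maintained together. They also observe that the components left undetermined by their search tend to go to the same side. Their case studies apply the two-stage decisions repeatedly to fleets of like components.

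These findings raise a question about the multi-stage model. Must an optimal partition ever separate indistinguishable components, and how much is lost by refusing to separate them? The model has no budget, crew limit or redundancy that would favor staggered replacement. We obtain three results.

(1) The no-splitting rule holds for two stages and fails for three. Three identical components with four states suffice for a counterexample.

(2) Under monotone degradation, the worst-case ratio of the best non-splitting cost to the optimal cost lies between 1.069 and 2. The upper bound holds even for control-limit policies.

(3) Under general degradation, this ratio is unbounded. It is at least a constant times $\log\log T$ along a sequence of instances with $T$ stages.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the structural results and lower bounds, and Section 5 gives the conversion algorithm. Section 6 contains numerical illustrations, and Section 7 concludes. The proofs are in the Appendix.

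## 2. Literature review

### 2.1 Multi-component maintenance

Dekker et al. [2] survey models with economic dependence. For one component, monotone degradation leads to optimal control limits [3]. For several components the state space grows exponentially; see [4] for a numerical study of exact methods.

Much of the literature therefore optimizes within a restricted class. Examples are a joint maintenance interval with component control limits [5, 6] and two-threshold opportunistic policies [7]. When identical components receive identical parameters, these policies never split, so our lower bounds apply to them. Asymmetric repair decisions are familiar in redundant systems [8]. In our setting the components interact only through the setup cost.

### 2.2 Parallel machine replacement

The no-splitting rule is due to Jones et al. [9], who proved it for deterministic deterioration with fixed and variable replacement costs. The closest work to ours is that of Childress and Durango-Cohen [10]. They report the rule for stochastic deterioration when marginal replacement costs are nonincreasing.

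The instances in Propositions 2 and 3 are parallel replacement problems with identical machines, a fixed-plus-linear replacement cost, no salvage value and a monotone transition matrix. The operating cost is zero in working states and prohibitive in the failed state. Hence these conditions do not imply the rule when machines deteriorate independently. Our comparison is with the summary statement of [10]; we have not checked that paper's detailed hypotheses. We know of no earlier worst-case analysis of the loss from imposing the rule.

Our upper bound uses the standard order-preserving coupling of monotone Markov chains [11]. Its use of a doubled resource to pay for replacements is similar in spirit to resource augmentation in paging [12].

## 3. Model development

**Notation.**

- $n$, $T$: numbers of components and stages
- $\{1,\dots,m\}$: condition states, where $1$ is new and $m$ is failed
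- $Q_i$: upper triangular transition matrix of component $i$
- $c_{i,\mathrm{pm}}$, $c_{i,\mathrm{cm}}$: preventive and corrective costs, with $0\le c_{i,\mathrm{pm}}\le c_{i,\mathrm{cm}}$
- $c_{\mathrm s}$: setup cost

We use model P1 of [1]. The initial states are given, and all states are observed at each stage. Failed components must be replaced, at their corrective cost. Working components may be replaced, at their preventive cost. The setup cost is paid once at each stage with a replacement.

Replacement returns a component to state 1. The components then move independently, according to their matrices, from their post-decision states. Let $V$ be the minimum expected total cost.

Components have the same *type* if they have the same matrix and costs. A *cluster* consists of all components of one type that are currently in one state.

**Definition 1.** A policy is *non-splitting* if, at every stage, it replaces all or none of each cluster. It is a *control-limit policy* if, at every stage and for each type, it replaces exactly the components whose state is at least some limit. The limit may depend on everything observed so far.

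Let $V_{\mathrm{ns}}$ and $V_{\mathrm{cl}}$ be the optimal costs in these two classes. Then
$$V\le V_{\mathrm{ns}}\le V_{\mathrm{cl}}.$$
Each class defines a finite Markov decision problem by restricting the available actions. Randomization and memory therefore change none of the three values. For $V>0$, we call $V_{\mathrm{ns}}/V$ the *price of no-splitting*.

**Definition 2.** Degradation is *monotone* if $\sum_{h\ge l}Q_i(g,h)$ is nondecreasing in $g$ for all $i$ and $l$.

Our monotone examples come from one family.

**Definition 3.** The *shock system* with parameters $(d,\varepsilon,c)$ has identical components, $m=d+3$, $c_{\mathrm s}=1$ and $c_{\mathrm{pm}}=c_{\mathrm{cm}}=c$. At each transition, each component independently receives a shock with probability $\varepsilon$ and moves as follows.

| Current state | Without a shock | With a shock |
|---|---|---|
| $1$ (new) | $1$ | $3$ |
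| $2$ (worn) | $2$ | $m$ |
| $g\in\{3,\dots,m-1\}$ (warned) | $g+1$ | $m$ |

Thus a shock makes a worn component fail at once, while a new component gives up to $d$ stages of warning. Both transition maps are nondecreasing, so degradation is monotone.

## 4. Structural properties of the multi-stage model

We first determine the horizon at which the rule breaks down.

**Proposition 1.** *If $T=2$, then $V_{\mathrm{ns}}=V$ for arbitrary transition matrices.*

*Proof.* See Appendix A.1.

This follows readily from the two-stage cost formula in [1]. It implies that the rolling-horizon method of [1] is non-splitting when each two-stage problem is solved exactly and ties are broken suitably.

**Proposition 2.** *Let $T=3$, $n\ge2$ and $k\in\{0,\dots,n-1\}$. Consider the shock system with $d=1$ and $c=\varepsilon-(k+\frac12)\varepsilon^2$, started with one failed and $n-1$ worn components. For all sufficiently small $\varepsilon>0$, every optimal policy replaces exactly $k$ worn components at the first stage.*

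*Proof.* See Appendix A.2.

The advantage of splitting in Proposition 2 is small. Over a long horizon it can be a fixed fraction of the total cost.

**Proposition 3.** *There is a shock system, with all components initially worn, for which $V_{\mathrm{ns}}>1.069\,V$.*

*Proof.* See Appendix A.3.

The mechanism is as follows. A fleet of new components needs regular visits to deal with warnings. An occasional sudden failure merely brings one of these visits forward, whereas frequent sudden failures each require an additional visit. The first few worn components are therefore cheaper to keep than the last few, and the best decision keeps some but not all.

Without monotonicity the effect can be arbitrarily large.

**Proposition 4.** *For every integer $R\ge1$ there is an instance with $\log\log T=O(R)$ and*
$$\frac{V_{\mathrm{ns}}}{V}\ge\frac{R}{2624}.$$

*Proof.* See Appendix A.4.

The instance has groups of components at $R$ different time scales. Each replacement unit must survive an early-life test. If the groups are renewed a few components at a time, one visit can cover a test at every scale. A group that is renewed all at once needs a concentrated burst of visits, and bursts at different scales can rarely be shared.

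All these examples have $c_{i,\mathrm{cm}}=c_{i,\mathrm{pm}}$. The optimal values are continuous in the costs, so the same phenomena occur with strictly larger corrective costs.

## 5. Conversion algorithm

We now assume monotone degradation. Given a policy $\pi$, Algorithm 1 runs $\pi$ on two simulated copies of the system and uses them to control the real system. Real and simulated components of the same type are joined by *links*. The following invariants hold before and after the decisions at each stage.

- **(I1)** A simulated component has at most one link. A real component has at least one link, and at most one into each copy.
- **(I2)** The state of a real component is at most the state of each component linked to it.

For the matrix $Q$ of a type, define $f(g,u)=\min\{h:\sum_{l\le h}Q(g,l)\ge u\}$ for $u\in(0,1)$. If $U$ is uniform, then $f(g,U)$ has law $Q(g,\cdot)$. By monotonicity, $f$ is nondecreasing in $g$.

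**Algorithm 1: Converting $\pi$ into a control-limit policy**

Start both copies in the initial state of the real system. Link each real component to its two counterparts. At each stage, do the following.

1. Apply $\pi$ in each copy. Delete the links of the simulated components that it replaces.
2. While a real component $i$ has no link, and a real component $j$ of the same type in an equal or higher state has two, move one link from $j$ to $i$.
3. For each type that still has an unlinked real component, let $\theta$ be the lowest state of such a component. Replace all real components of that type in states at least $\theta$. Replace nothing else.
4. For each real component just replaced, and each copy into which it has no link, link it to an unlinked component of its type in that copy.
5. Observe each real transition $g_i\to g_i'$ and draw $U_i$ uniformly from $\{u:f(g_i,u)=g_i'\}$. Advance each simulated component linked to $i$ by $f(\cdot,U_i)$. Advance the unlinked ones with fresh independent uniforms.

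**Proposition 5.** *Under monotone degradation, Algorithm 1 is a feasible control-limit policy, and each copy has the law of the system under $\pi$. On every sample path and up to every stage, the real cost is at most the sum of the costs of the two copies. In particular,*
$$V_{\mathrm{cl}}\le 2V.$$

*Proof.* See Appendix A.5.

The algorithm needs two evaluations of $\pi$ and polynomial additional work per stage. Since the comparison holds up to every stage, the factor 2 also applies to discounted and long-run average costs. Propositions 3, 4 and 5 together give our main conclusion.

**Corollary 1.** *The supremum of the price of no-splitting lies in $(1.069,\,2]$ over instances with monotone degradation. Over all instances it is infinite.*

## 6. Numerical illustrations

Consider three components from the shock system with $d=1$, $\varepsilon=0.1$ and $T=3$. One is failed and two are worn. Scale the costs so that a replacement costs 1 and a setup costs 12. Table 1 lists the exact values given by Equation (1) in Appendix A.2.

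**Table 1.** Optimal cost for each first-stage decision

| Worn components replaced | 0 | 1 | 2 |
|---|---|---|---|
| Expected total cost | 18.55612 | **18.51680** | 18.55200 |

Table 2 concerns the large fleet in Appendix A.3. A fraction $\beta$ of the worn components is kept at the first stage. The entries are limiting costs per $d$ stages. Every non-splitting policy has limiting cost at least 5.

**Table 2.** Cost of keeping a fraction $\beta$

| $\beta$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| Replacement cost | 4.167 | 3.333 | 2.500 | 1.667 | 0.833 | 0 |
| Setup cost | 0.833 | 1.417 | 2.177 | 3.061 | 4.015 | 5.000 |
| Total | 5.000 | 4.750 | **4.677** | 4.728 | 4.848 | 5.000 |

## 7. Conclusion and future research

Treating indistinguishable components alike is optimal in the two-stage CBM model, but can be suboptimal with a third stage. Monotone degradation limits the loss to a factor of 2. No constant bound holds in general.

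We have not determined the exact constant in the monotone case, or the true growth rate in $T$ in the general case. The instances in Proposition 4 are very large and use many types. It remains open whether the price is bounded for a single type with arbitrary degradation. It would also be useful to determine the price for gamma degradation.

## Appendix

### A.1. Proof of Proposition 1

At the last stage it is optimal to replace only failed components, which splits no cluster. Let $q_i$ be the failure probability of component $i$ after the first-stage decision. The expected second-stage cost is
$$\sum_i c_{i,\mathrm{cm}}q_i+c_{\mathrm s}\Big(1-\prod_i(1-q_i)\Big).$$

Take a cluster of $r$ components in a working state $g$, and fix all decisions outside it. If $x$ of its members are replaced, the total cost is the sum of three terms:

- an affine function of $x$;
- the first-stage setup cost, which is either constant or $c_{\mathrm s}\mathbf 1\{x>0\}$;
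- a term $-Aa^xb^{r-x}$, where $A\ge0$, $a=1-Q(1,m)$ and $b=1-Q(g,m)$.

The second difference of $a^xb^{r-x}$ is $a^{x-1}b^{r-x-1}(a-b)^2\ge0$. All three terms are therefore concave on $\{0,\dots,r\}$, and an endpoint is optimal. Starting from an optimal decision, apply this to each cluster in turn. ∎

### A.2. Proof of Proposition 2

Put $b=1-\varepsilon$, and suppose that $j$ worn components are kept. Stage 1 costs $1+(n-j)c$. At stage 2 there are $Y\sim\mathrm{Bin}(j,\varepsilon)$ failed components and, independently, $Z\sim\mathrm{Bin}(n-j,\varepsilon)$ warned components.

A warned component fails at stage 3 unless it is replaced, and a new component cannot fail in one transition. So each of these $Y+Z$ components is replaced exactly once, at total expected cost $nc\varepsilon$. We now compute the remaining cost.

(1) Suppose $Y=0$. Doing nothing at stage 2 is optimal. Indeed, a setup now costs at least the expected setup cost at stage 3, and replacing a component costs at least its expected corrective cost. The remaining cost is
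$$jc\varepsilon+1-b^j\mathbf 1\{Z=0\}.$$

(2) Suppose $Y>0$. The setup at stage 2 is forced, so it is optimal to replace the warned components there. The remaining cost is $1+\varphi(j-Y)$, where
$$\varphi(r)=\min_{0\le x\le r}\{(r-x)c+xc\varepsilon+1-b^x\}.$$

Taking expectations, the optimal cost given $j$ is
$$F(j)=2+(n-j)c+nc\varepsilon+jc\varepsilon b^j-b^{n+j}+\mathbb E[\varphi(j-Y)\mathbf 1\{Y>0\}].\tag{1}$$

Since $c=\varepsilon+O(\varepsilon^2)$, we have $\varphi(r)=r\varepsilon+O(\varepsilon^2)$. The last term of (1) is therefore $j(j-1)\varepsilon^2+O(\varepsilon^3)$, and
$$F(j)=1+2n\varepsilon+\varepsilon^2\Big[-(n-j)\big(k+\tfrac12\big)+n+j-\tbinom{n+j}{2}+j(j-1)\Big]+O(\varepsilon^3).$$
The bracket equals $\frac12\big(j-(n-1-k)\big)^2$ plus a term independent of $j$. For small $\varepsilon$, the unique minimizer is $j=n-1-k$. ∎

### A.3. Proof of Proposition 3

Fix $d$, and put $\lambda=5/d$ and $p=1-e^{-\lambda}$. For $\beta\in[0,1]$ define
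$$\mu(\beta)=\sum_{u\ge0}\exp\{-\lambda\beta u-\lambda(1-\beta)(u-d)^+\}.\tag{2}$$
Then $\mu(1)=1/p$ and $\mu(0)=d+1/p$. Let $\gamma=1/\mu(1)-1/\mu(0)$. Take $n$ divisible by 5, $\varepsilon=\lambda/n$ and $c=\gamma T/n$. We let $n\to\infty$, then $T\to\infty$, and finally $d\to\infty$.

Draw all shocks in advance, and date each by the stage at which its transition ends. Let $E$ be the event that no component receives two shocks. For fixed $T$, we have $\mathbb P(E)\ge1-nT^2\varepsilon^2\to1$. Moreover, the indicators that stages $2,\dots,T$ contain a shock converge to independent Bernoulli($p$) variables.

**(1) Lower bound on $V_{\mathrm{ns}}$.** Let $H$ be the number of stages with a shock. Under any policy, a shock at stage $t\le T-d$ forces a setup in $[t,t+d]$. Choose disjoint intervals of this form greedily from the left, and let $G$ be their number.

Consider a non-splitting policy on the event $E$. If it never replaces a worn component preventively, every shock causes an immediate failure, and the cost is at least $H$. Otherwise it replaces the entire worn cluster at some stage. Every component is then replaced at least once, and the cost is at least $\gamma T+G$. In both cases the cost is at least $\min\{H,\gamma T+G\}$.

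In the limiting Bernoulli process, $H/T\to p$ almost surely. The left endpoints of the greedy intervals have independent spacings of mean $d+1/p$, so $G/T\to1/\mu(0)$ almost surely. By bounded convergence,
$$\liminf_{T\to\infty}\liminf_{n\to\infty}V_{\mathrm{ns}}/T\ge1/\mu(1).\tag{3}$$

**(2) Upper bound on $V$.** Replace $3n/5$ components at stage 1. Afterwards act only when a failure occurs, and then replace all failed and warned components. Each later replacement is caused by a different shock. Their expected cost is thus at most $c\lambda T$, which tends to zero as $n\to\infty$.

On $E$, the setup following one at stage $t$ occurs at the earlier of two times:

- the first shock after $t$ among the components kept at stage 1;
- $d$ stages after the first shock after $t$ among the other components.

As $n\to\infty$, the setups therefore converge to a renewal process. The probability that a gap exceeds $u$ is the $u$th term of (2) with $\beta=2/5$. There are at most $T$ setups, so the complement of $E$ is negligible. The elementary renewal theorem gives
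$$\limsup_{T\to\infty}\limsup_{n\to\infty}V/T\le\tfrac35\gamma+1/\mu(2/5).\tag{4}$$

**(3) Comparison.** As $d\to\infty$,
$$\frac d{\mu(1)}\to5,\qquad d\gamma\to\frac{25}6,\qquad \frac{\mu(2/5)}d\to\frac{1-e^{-2}}2+\frac{e^{-2}}5.$$
The ratio of the right sides of (3) and (4) tends to
$$\frac{5}{5/2+10/(5-3e^{-2})}=1.0691\ldots$$
Suitable finite $d$, $T$ and $n$ give the claim. ∎

### A.4. Proof of Proposition 4

**(1) The instance.** Set $M_0=1$ and, for $j=1,\dots,R$,
$$a_j=RM_{j-1},\qquad L_j=160Ra_j,\qquad B_j=a_jL_j,\qquad M_j=8B_j^2.$$
Each of $M_{j-1},a_j,L_j,B_j,M_j$ divides the next. Put $K=L_R$, $W=M_R$, $\ell_j=W/M_j$ and $c_{\mathrm s}=1$.

Number the stages from 0. A *cycle* is a span of $2W$ stages, and the horizon consists of $9K$ cycles. Since $M_j=204800R^6M_{j-1}^4$ and $K\le W$, we have $\log\log T=O(R)$.

For each *level* $j$, divide cycles $2,\dots,8K+1$ into $K/L_j$ consecutive *windows* of $8L_j$ cycles. Each window has its own *group* of $B_j$ identical components, with $c_{\mathrm{pm}}=c_{\mathrm{cm}}=1/a_j$. We call the successive occupants of a component position *units*. A *durable* unit stays in one state and never fails. In a level-$j$ group whose window runs from stage $r$ to stage $r'$, units behave as follows.

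- An original unit ages deterministically until stage $r$. There it becomes *due* with probability $1/a_j$, and durable otherwise. A due unit ages deterministically and fails at stage $r'$.
- A replacement unit installed at stage $s$ reveals its *test interval* at stage $s+1$. This interval is uniform among
$$\big(s+W+v\ell_j,\ s+W+(v+1)\ell_j\big],\qquad v=0,\dots,M_j-1.$$
On reaching the first stage of the interval, the unit is tested by a fair coin. It either becomes durable or is *rejected*. A rejected unit fails at the last stage of the interval.

A state records the unit's age and the information revealed so far. Put the new state first, the other transient states in order of age, and then the durable and failed states. This makes every matrix upper triangular. Unreachable states can be added to obtain a common $m$.

**(2) We show that $V\le41K$.** Call a component *open* if it holds a due unit or a replacement unit that is not durable.

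A level-$j$ group enters *service* at the start of its window. It leaves service when the window ends, or earlier at the first start of a cycle at which it has fewer than $M_{j-1}$ open components. Outside service it receives only corrective maintenance.

During service the group keeps a *pool* of $M_{j-1}$ open components. A member stays in the pool until it becomes durable. Its place is then taken by a due component at the start of the next cycle. In the cycle starting at stage $s$, act as follows.

(a) At stage $s$, replace all pool members.

(b) At stage $s+W$, put $I_0=(s+W,s+2W]$. For $j=1,\dots,R$, select a level-$j$ pool member whose test interval lies in $I_{j-1}$, and call that interval $I_j$. If there is none, let $I_j$ be the first $\ell_j$ stages of $I_{j-1}$. Replace all unselected pool members.

(c) The interval $I_R$ is a single stage and lies in every $I_j$. At that stage, replace the selected units that have been rejected.

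If stage (c) coincides with the start of the next cycle, one replacement serves both purposes. Units installed in (b) or (c) are not tested before the cycle ends, so pool members need no other maintenance. A cycle therefore costs at most $3+\sum_j2M_{j-1}/a_j=5$, and all service costs at most $40K$.

It remains to bound the cost after service. The interval $I_{j-1}$ is independent of the current level-$j$ test intervals. Given the past, a cycle of service thus makes one level-$j$ component durable with probability
$$q=\tfrac12\big(1-(1-1/M_{j-1})^{M_{j-1}}\big)>\tfrac14.$$

Let $X\sim\mathrm{Bin}(B_j,1/a_j)$ be the number of due units in the group. Continuing the trials fictitiously if service ends early, we obtain an independent $Y\sim\mathrm{Bin}(8L_j,q)$. At most $M_{j-1}+(X-Y)^+$ components are open when service ends.

We have $\nu=\mathbb E(Y-X)\ge L_j$ and $\operatorname{Var}(X-Y)\le3L_j$. The inequality $z^+\le(z+\nu)^2/(4\nu)$ gives $\mathbb E(X-Y)^+<1$. So the expected number left open is at most $2M_{j-1}$.

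Each of them subsequently fails at most twice in expectation. Each failure costs at most 2, including its setup. The expected cost after service is therefore at most
$$\sum_j(K/L_j)\,8M_{j-1}\le K.$$

**(3) A non-splitting policy creates bursts.** Fix a non-splitting policy and a level-$j$ group, and drop the subscript $j$. Draw in advance which original units would become due, and let $X$ be their number. Also draw the sequence of coins used by the group's successive tests. Order simultaneous installations and tests by component index.

Call the group *typical* if the following hold:

- $X\ge L/2$;
- the first $L/4$ coins contain at least $L/16$ rejections;
- the test intervals of its first $B$ replacement units, or of all of them if there are fewer, are pairwise disjoint.

By Chebyshev's inequality, the first two conditions fail with probabilities at most $4/L$ and $16/L$. For the third, condition on a unit's installation stage and on the intervals of the earlier units. Its own interval is still uniform among $M$ choices, and each earlier interval meets at most two of these. The third condition therefore fails with probability at most $B^2/M=1/8$. As $L\ge160$, the group is typical with probability at least $3/4$.

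Call the group *cheap* if it has fewer than $B$ replacements in total. A group that is not cheap has replacement cost at least $B/a=L$.

Suppose the group is typical and cheap. Before stage $r$, its $B$ original units lie in one cluster, so none is replaced. The due units always lie in one cluster, so all are replaced at a single stage $\tau\in[r,r']$. The durable original units also lie in one cluster. They are never replaced, since otherwise all $B$ original units would be. Hence no test occurs by stage $\tau$.

At least $L/4$ tests occur in the $4a$ cycles following $\tau$. Otherwise, more than $L/4$ of the $X$ renewed components have no test in this span. A replacement unit left in place is tested within $2W$ stages, so each of these components is replaced in each of the $4a$ cycles. That gives more than $aL=B$ replacements, a contradiction.

These tests include at least $L/16$ rejections. Each rejection forces a setup within its test interval, and the intervals are disjoint. Therefore at least $L/16$ setups occur in the $5a$ cycles following $\tau$. Call this span the group's *burst*. It lies within the horizon because $1+5a\le K$.

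**(4) We show that $V_{\mathrm{ns}}\ge RK/64$.** The *extended window* of a group is $(r,\ r+2(r'-r)]$. It contains the group's burst, if there is one. Each stage lies in at most two extended windows of any one level.

Call a group *covered* if its extended window meets the burst of a typical, cheap group of higher level. For $i>j$, a level-$i$ burst meets at most
$$\frac{5a_i}{8L_j}+3\le\frac{a_i}{L_j}$$
extended windows of level $j$. Here we used $a_i\ge M_j\ge8L_j$. On every sample path, the number of covered level-$j$ groups is thus at most
$$\sum_{i>j}\frac K{L_i}\cdot\frac{a_i}{L_j}\le\frac{K}{160L_j}.$$
The expected number of typical, uncovered level-$j$ groups is consequently at least $K/(2L_j)$.

Each such group either pays at least $L_j$ for replacements or has at least $L_j/16$ setups in its burst. Bursts of uncovered groups at different levels are disjoint, so each setup is counted at most twice. Therefore
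$$V_{\mathrm{ns}}\ge\sum_{j=1}^R\frac K{2L_j}\cdot\frac{L_j}{32}=\frac{RK}{64}.$$
Together with part (2), this proves the proposition. ∎

### A.5. Proof of Proposition 5

**(1) Invariants and feasibility.** Invariants (I1) and (I2) hold initially. Suppose they hold at the start of a stage.

Step 1 preserves (I2) for the surviving links. Each move in Step 2 preserves (I2) and reduces the number of unlinked real components, so that step terminates.

A failed real component is linked only to failed simulated components, all of which are replaced in Step 1. It cannot receive a link in Step 2, because any donor would also be failed. It is therefore replaced in Step 3. The decision is thus feasible and has control-limit form, with limit $m$ for a type that has no unlinked component.

In Step 4, the links into either copy form a matching between two sets of equal size for each type. A real component with no link into that copy therefore has an unlinked partner available. The new link satisfies (I2), because the real component is in state 1. Every unlinked real component has been replaced, so (I1) is restored.

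Step 5 preserves (I2), because $f$ is nondecreasing in the state.

**(2) Law of the copies.** Given the past and the current decisions, the variables $U_i$ are independent and uniform. By (I1), different components within one copy use different uniforms. Their transitions are therefore conditionally independent, with the correct laws. Each copy is distributed as the system under $\pi$. The two copies may be dependent, which is harmless.

**(3) Costs.** We compare three counts, up to an arbitrary stage.

*Setups.* A real replacement requires an unlinked real component. By (I1), a link must have been deleted at that stage, so at least one copy has a setup there.

*Failures.* Each failed real component is linked to a failed simulated component of its type, and distinct real components have distinct partners. For each type, real failures are therefore at most the failures in the two copies combined.

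*Replacements.* Fix a type with $n'$ components. When Step 2 ends, no real component in a state at least $\theta$ has two links. Otherwise it could give one to the unlinked component in state $\theta$. So every real replacement creates at least one link in Step 4.

The number of links of this type starts at $2n'$ and never exceeds $2n'$, and moves do not change it. Hence
$$\text{real replacements}\le\text{links created}\le\text{links deleted}\le\text{simulated replacements}.$$

The cost of any run equals
$$c_{\mathrm s}\cdot\text{setups}+\sum_{\text{types}}\big[c_{\mathrm{pm}}\cdot\text{replacements}+(c_{\mathrm{cm}}-c_{\mathrm{pm}})\cdot\text{failures}\big].$$
All coefficients are nonnegative, which proves the sample-path inequality. Taking expectations with $\pi$ optimal gives $V_{\mathrm{cl}}\le2V$. ∎
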